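# An exact condition for summable prices in infinite horizon discrete time models of resource management

Claude

*Autonomous unpublished manuscript*

Keywords: *Convex optimization, infinite horizon, constraint qualification, resource management.*

We ask when an optimal trajectory of a convex, discrete time, infinite horizon problem of Bolza has summable supporting prices. The uniform interiority assumption of Flåm (1983) is replaced by the finiteness of a constant that depends only on the constraints near the trajectory and on summable bounds for the costs. For uniformly bounded constraint sets, this condition is necessary and sufficient for such prices to exist for every cost that obeys the bounds and makes the trajectory optimal. The constant is then the exact worst-case norm of the smallest prices. Two sharp series tests follow, one for interior margins that shrink with time and one for time-invariant linear restrictions with a fixed initial state and a uniform relative margin.

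## 1. Introduction

Our subject is the problem

$$(P)\qquad \text{minimize } L(x)=\sum_{t=1}^{\infty}L_t(x_{t-1},\Delta x_t),$$

where $x=(x_t)_{t\ge0}$ ranges over the bounded sequences in $\mathbb R^n$ and $\Delta x_t=x_t-x_{t-1}$. Each $L_t$ is a proper, lower semicontinuous convex function on $\mathbb R^n\times\mathbb R^n$, and the value $+\infty$ expresses constraints. Along every bounded sequence the terms are assumed to have a summable lower bound. We call $x$ *optimal* if it minimizes $L$ and $L(x)$ is finite.

A price sequence $p=(p_t)_{t\ge1}$, with $p_0=0$, *supports* $x$ if

$$(\Delta p_t,p_t)\in\partial L_t(x_{t-1},\Delta x_t)\quad\text{for all }t\ge1. \tag{1}$$

Flåm (1983, Theorem 2) showed that an optimal $x$ has summable supporting prices if the $L_t$ have summable upper bounds on balls of one fixed radius around the points $(x_{t-1},\Delta x_t)$. A weaker hypothesis, now standard in convex duality, is the closed subspace condition of Attouch and Brézis (1986).

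We find the weakest hypothesis that can be stated in terms of uniformly bounded constraint sets and summable bounds on the costs. It is the finiteness of a constant $\kappa$, which measures the cost of correcting errors in the stocks. The Attouch–Brézis condition turns out to say exactly that $\kappa$ is finite for *all* summable bounds. It therefore takes no advantage of discounting, and our condition is strictly weaker.

Section 2 shows in a fishery how summability can fail. Section 3 contains the main results, Theorems 1 and 2. The comparison with standard duality theory is in § 4. The two series tests are proved in § 5 and applied in § 6. Earlier work is discussed in § 7.

## 2. A fisheries model

Let the escapement $x_t\ge0$ and the catch $c_t\ge0$ of a single species satisfy

$$x_t=\lambda_tx_{t-1}-c_t,\qquad x_0=R>0,\qquad \lambda_t=1+r_t/R,$$

where $R\ge r_1\ge r_2\ge\cdots>0$. Thus $r_t$ is the catch that keeps the stock at $R$. Flåm's hypothesis fails in the first period, because $x_0$ is fixed. It also fails in any period with zero catch or zero escapement.

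Take positive summable numbers $\beta_t$, and define $P_0=0$ and $\lambda_tP_t=P_{t-1}+\beta_t/R$. Let the discounted profit in period $t$ be $\min\{P_tc_t-\beta_tx_{t-1}/R,\ \beta_t\}$. This is concave, continuous and non-decreasing in the catch. On feasible transitions the corresponding cost is

$$L_t(x_{t-1},\Delta x_t)=\max\{P_tx_t-P_{t-1}x_{t-1},\,-\beta_t\}.$$

The first $T$ costs add up to at least $P_Tx_T\ge0$. Hence $x=(R,0,0,\dots)$, which has cost zero, is optimal.

The sequence $(P_t)$ supports $x$, and no other sequence does. Indeed, suppose $p$ supports $x$ and put $q_t=p_t-P_t$. The first period gives $q_1\le0$. For $t\ge2$ we get $q_tb\le q_{t-1}a$ whenever $0\le b\le\lambda_ta$. Thus $q_{t-1}\ge0$ and $\lambda_tq_t\le q_{t-1}$, which forces $q=0$.

Solving the recursion for $P_t$ gives

$$\sum_{t\ge1}P_t=\sum_{t\ge1}\beta_t\Theta_t,\qquad \Theta_t=\frac1R\sum_{s\ge t}\ \prod_{j=t}^{s}\frac{R}{R+r_j}. \tag{2}$$

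So summability depends jointly on the constraints and on the size of the costs. It can hold even though $r_t\to0$.

## 3. Characterization of summable prices

Write $l^1_n$ and $l^\infty_n$ for the summable and the bounded sequences in $\mathbb R^n$. Given a bounded $x$ with $L(x)$ finite, we centre the costs by setting

$$F_t(a,b)=L_t(x_{t-1}+a,\ \Delta x_t+b-a)-L_t(x_{t-1},\Delta x_t).$$

Put $g^p_t(a,b)=p_t\cdot b-p_{t-1}\cdot a$. Then (1) says that $g_t^p\le F_t$ for all $t$. In that case we also say that $p$ supports $F$.

A *plan* is a sequence $z$ of pairs $z_t=(a_t,b_t)$, $t\ge1$. It is *finite* if only finitely many terms are non-zero. Its *jumps* are

$$(Jz)_t=b_t-a_{t+1},\qquad t\ge1.$$

For $p\in l^1_n$ and bounded $z$, rearrangement gives

$$\sum_t g_t^p(z_t)=p\cdot Jz. \tag{3}$$

The trajectory $x$ is optimal if and only if $\sum_tF_t(d_t)\ge0$ for every bounded plan $d$ with $Jd=0$.

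A *technology* is a uniformly bounded sequence $K=(K_t)$ of compact convex subsets of $\mathbb R^{2n}$, each containing $0$. A *$K$-path* is a plan $d$ with $d_t\in K_t$ for all $t$ and $Jd=0$. *Weights* are positive numbers $\beta_t$ with finite sum. Define

$$m(y)=\inf\Big\{\sum_t\beta_t\theta_t:\ \theta_t\ge0,\ \sup_t\theta_t<\infty,\ w_t\in\theta_tK_t,\ Jw=y\Big\},$$

with $\inf\emptyset=\infty$. This function is non-negative, subadditive and positively homogeneous.

Let $\kappa=\kappa(K,\beta)$ be the least non-negative constant such that

$$m(-Jz)\le\kappa\,\|Jz\|_\infty\quad\text{for every finite plan with } z_t\in K_t \text{ for all } t, \tag{4}$$

and let $\kappa=\infty$ if there is none. By homogeneity, (4) extends to finite plans with $z_t\in\operatorname{cone}K_t=\bigcup_{\theta\ge0}\theta K_t$.

**Theorem 1**

*Let $x$ be optimal in $(P)$. Let $K$ be a technology and $\beta$ weights such that, for all $t$,*

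$$F_t\le\beta_t\ \text{ on }K_t,\qquad \operatorname{dom}F_t\subseteq\operatorname{cone}K_t. \tag{5}$$

*If $\kappa(K,\beta)<\infty$, then $x$ is supported by some $p\in l^1_n$ with $\|p\|_1\le\kappa(K,\beta)$.*

*Proof*

Let $z$ be a finite plan with all $F_t(z_t)$ finite. Let $(\theta,w)$ be admissible in the definition of $m(-Jz)$, and write $w_t=\theta_tu_t$ with $u_t\in K_t$. Choose $s>0$ with $s(1+\sup_t\theta_t)\le1$. Since $F_t(0)=0$, convexity gives

$$F_t(sz_t+s\theta_tu_t)\le sF_t(z_t)+s\theta_t\beta_t.$$

The plan $s(z+w)$ is bounded and has no jumps. By optimality, $\sum_t F_t(z_t)+\sum_t\beta_t\theta_t\ge0$. Taking the infimum and using (4) and (5), we obtain

$$\sum_tF_t(z_t)\ge-\kappa\|Jz\|_\infty. \tag{6}$$

Give the finitely supported sequences $y$ the supremum norm, so that their dual is $l^1_n$. By (6), the convex set

$$\Big\{(Jz,\alpha): z\text{ finite},\ \alpha\ge\sum_tF_t(z_t)\Big\}$$

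misses the open convex cone $\{(y,\alpha):\alpha<-\kappa\|y\|_\infty\}$. Some continuous linear functional is therefore negative on the cone and non-negative on the set. The cone contains $(0,-1)$, so the functional can be written $\alpha-p\cdot y$.

Negativity on the cone gives $\|p\|_1\le\kappa$. Non-negativity on the set, applied to plans with a single non-zero term, gives $g^p_t\le F_t$. Q.E.D.

*Remark 1*

Condition (5) puts no restriction on $(P)$. For any weights and any $\rho>0$, convexity shows that it holds for the *local technology*

$$K_t=\{u:\ |u|\le\rho,\ F_t(u)\le\beta_t\}. \tag{7}$$

For the converse, fix $K$ and $\beta$. Let $\mathcal F(K,\beta)$ consist of all sequences $F=(F_t)$ of convex functions such that:

- $F_t(0)=0$, and $F_t=+\infty$ outside $K_t$;
- $F_t$ is continuous on $K_t$, with $|F_t|\le\beta_t$ there;
- $\sum_tF_t(d_t)\ge0$ for every $K$-path $d$.

Each member is an instance of $(P)$, centred at an optimal trajectory, and satisfies (5).

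**Theorem 2**

*Let $K$ be a technology and $\beta$ weights. Every $F\in\mathcal F(K,\beta)$ has summable supporting prices if and only if $\kappa(K,\beta)<\infty$. Moreover,*

$$\kappa(K,\beta)=\sup_{F\in\mathcal F(K,\beta)}\ \inf\{\|p\|_1:\ p\text{ supports }F\}. \tag{8}$$

The proof uses truncated linear costs. Put $S_t=\operatorname{span}K_t$. Call a $K$-path *inner* if its term in each period $t$ lies in the relative interior $\operatorname{ri}K_t$.

**Lemma**

*Let $\gamma_t$ be linear functions on $S_t$ with $\gamma_t\le\beta_t$ on $K_t$. Suppose $\sum_t\gamma_t(d_t)\ge0$ for every $K$-path $d$. Put $F_t=\max\{\gamma_t,-\beta_t\}$ on $K_t$ and $F_t=+\infty$ elsewhere. Then $F\in\mathcal F(K,\beta)$, and every $q\in l^1_n$ supporting $F$ has these properties:*

*(a) $g^q_t\le\gamma_t$ on $K_t$ for all $t$.*

*(b) If $\sum_t\gamma_t(\bar d_t)=0$ for some inner path $\bar d$, then $g^q_t=\gamma_t$ on $S_t$ for all $t$.*

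*Proof*

Membership follows from $F_t\ge\gamma_t$ on $K_t$. Near $0$ in $K_t$ we have $F_t=\gamma_t$, so (a) follows by scaling.

In case (b), the non-negative numbers $(\gamma_t-g_t^q)(\bar d_t)$ have sum zero by (3), so each is zero. A linear function that is non-negative on $K_t$ and vanishes at a point of $\operatorname{ri}K_t$ vanishes on $K_t$, and hence on $S_t$. Q.E.D.

*Proof of Theorem 2*

Theorem 1 gives sufficiency and the inequality $\ge$ in (8). If some member of $\mathcal F(K,\beta)$ has no summable supporting prices, both sides of (8) are therefore infinite. Assume from now on that every member has such prices.

*Step 1: there is an inner path.* Fix $t$, and suppose no $K$-path has $d_t\in\operatorname{ri}K_t$. The terms $d_t$ of all $K$-paths form a convex subset of $K_t$ that contains $0$ and misses $\operatorname{ri}K_t$. Such a subset lies in a supporting hyperplane that does not contain $K_t$ (Rockafellar 1970, Theorem 11.6). Hence some linear function $h$ vanishes on the subset, is non-negative on $K_t$, and has maximum $1$ there.

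Take $F_t=-\beta_t\sqrt h$ on $K_t$, and $F_s=0$ on $K_s$ for $s\ne t$. This defines a member of $\mathcal F(K,\beta)$ with $\partial F_t(0)=\emptyset$, a contradiction. So for each $t$ there is a $K$-path $d^t$ with $d^t_t\in\operatorname{ri}K_t$. The path $\bar d=\sum_t2^{-t}d^t$ is inner.

Let $Y_0$ be the linear space of all $Jz$ with $z$ finite and $z_t\in S_t$. For such a $z$ and large $C$, we have $z_t+C\bar d_t\in CK_t$ for all $t$. Thus $m$ is finite on $Y_0$.

*Step 2: a uniform bound.* Let $\Pi$ be the set of $p\in l^1_n$ with $g_t^p\le\beta_t$ on $K_t$ for all $t$. By (3),

$$-m(-y)\le p\cdot y\le m(y)\qquad(p\in\Pi,\ y\in Y_0). \tag{9}$$

We claim that

$$\Lambda=\sup\{p\cdot y:\ p\in\Pi,\ y\in Y_0,\ \|y\|_\infty\le1\}$$

is finite. Suppose not, and proceed by induction on $j\ge1$. First choose $0<\epsilon_j\le2^{-j}$ with $\epsilon_jm(-y^i)\le2^{-j}$ for all $i<j$. Then choose $p^j\in\Pi$ and $y^j\in Y_0$ with $\|y^j\|_\infty\le1$ and

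$$\epsilon_j\,p^j\cdot y^j\ge j+1+\sum_{i<j}\epsilon_i\|p^i\|_1.$$

By (9), the series $\Phi(y)=\sum_j\epsilon_jp^j\cdot y$ converges absolutely for $y\in Y_0$, and $\Phi(y^j)\ge j$ for every $j$. Taking plans with a single term, we see that $\gamma_t=\sum_j\epsilon_jg_t^{p^j}$ converges on $S_t$. Clearly $\gamma_t\le\beta_t$ on $K_t$.

Let $d$ be a $K$-path. The numbers $\epsilon_j(\beta_t-g_t^{p^j}(d_t))$ are non-negative, so they can be summed in either order. Since $\sum_tg_t^{p^j}(d_t)=0$ for each $j$, this gives $\sum_t\gamma_t(d_t)=0$.

Our assumption and part (b) of the Lemma now provide $q\in l^1_n$ with $g^q_t=\gamma_t$ on every $S_t$. Then $q\cdot y=\Phi(y)$ on $Y_0$, so $\|q\|_1\ge j$ for all $j$. This contradiction proves the claim.

*Step 3: the estimate for $\kappa$.* Let $z$ be a finite plan with $z_t\in K_t$, and put $y=-Jz$. Since $m$ is finite and sublinear on $Y_0$, the Hahn–Banach theorem gives a linear function $\Psi\le m$ on $Y_0$ with $\Psi(y)=m(y)$.

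For $u\in S_t$, let $u^{(t)}$ be the plan equal to $u$ in period $t$ and zero elsewhere. Now define $\gamma_t(u)=\Psi(Ju^{(t)})$. For $u\in K_t$ we have $\gamma_t(u)\le m(Ju^{(t)})\le\beta_t$.

Let $d$ be a $K$-path, and let $d'$ agree with $d$ up to period $T$ and vanish afterwards. Since $-Jd'=J(d-d')$,

$$\sum_{t\le T}\gamma_t(d_t)=\Psi(Jd')\ge-m(-Jd')\ge-\sum_{t>T}\beta_t.$$

Letting $T\to\infty$ shows that the Lemma applies. Let $F$ be the resulting cost and $q$ any summable price sequence supporting it. By part (a), $q\in\Pi$ and

$$m(y)=-\sum_t\gamma_t(z_t)\le-\sum_tg_t^q(z_t)=q\cdot y\le\min\{\Lambda,\|q\|_1\}\,\|y\|_\infty.$$

Thus $\kappa\le\Lambda<\infty$. Taking the infimum over $q$ also gives the inequality $\le$ in (8). Q.E.D.

*Remark 2*

Flåm's theorem also asserts weak compactness of the set of prices. This cannot persist in the present generality. If $K_t=\{0\}$ for all $t$, then $\kappa=0$ and every price sequence is supporting.

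## 4. Duality

The dual problem is

$$(D)\qquad\text{maximize }\sum_{t\ge1}\inf_{a,v}\{L_t(a,v)-\Delta p_t\cdot a-p_t\cdot v\}\quad\text{over }p\in l^1_n.$$

If $x$ is optimal, (3) shows that this sum is at most $L(x)$, with equality exactly when $p$ supports $x$. So Theorem 2 characterizes dual attainment without a gap throughout $\mathcal F(K,\beta)$.

The usual approach works with the perturbation function

$$\phi(y)=\inf_{x'\in l_n^\infty}\sum_tL_t(x'_{t-1},\Delta x'_t+y_t).$$

For members of $\mathcal F(K,\beta)$, its domain is

$$Y=\{Jz:\ z_t\in K_t\text{ for all }t\}.$$

The Attouch–Brézis condition requires $\operatorname{cone}Y$ to be a closed linear subspace of $l^\infty_n$. It includes the Slater-type condition $0\in\operatorname{int}Y$.

**Theorem 3**

*A technology $K$ satisfies the Attouch–Brézis condition if and only if $\kappa(K,\beta)<\infty$ for all weights $\beta$.*

*Proof*

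The set $Y$ is convex, bounded and compact for coordinatewise convergence. Hence it is weak\* compact and norm closed.

Suppose $\operatorname{cone}Y$ is a closed subspace. Since $Y$ is closed, convex and absorbing in it, Baire's theorem shows that $Y$ contains a ball of that subspace, centred at $0$, of some radius $\epsilon>0$. Taking $\theta_t$ constant gives $\kappa\le\|\beta\|_1/\epsilon$.

Conversely, suppose $\kappa$ is finite for all weights. It is non-decreasing and positively homogeneous in $\beta$. There is therefore $C>0$ with $\kappa(K,\beta)\le C\|\beta\|_1$ for all $\beta$. Otherwise we could take $\beta^j$ of norm one with $\kappa(K,\beta^j)\ge4^j$, and the weights $\sum_j2^{-j}\beta^j$ would give $\kappa=\infty$. An inner path exists by Theorem 1 and Step 1 above.

Fix $p\in l^1_n$ and put $\sigma_t=\max_{K_t}g_t^p\ge0$. By (3), $\sigma=\sum_t\sigma_t$ is the maximum of $p\cdot y$ on $Y$. Apply the Lemma and Theorem 1 with $\gamma_t=g^p_t$ and $\beta_t=\sigma_t+\eta2^{-t}$, where $\eta>0$. We obtain $q$ with $\|q\|_1\le C(\sigma+\eta)$ and $g^q_t=g^p_t$ on every $S_t$.

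Let $Y_\infty$ be the linear space of all $Jz$ with $z$ bounded and $z_t\in S_t$. By (3), $p$ and $q$ agree on $Y_\infty$. Letting $\eta\to0$ gives $p\cdot y\le C\sigma\|y\|_\infty$ there.

Since $p$ was arbitrary, weak\* separation shows that $Y$ contains every $y\in Y_\infty$ with $\|y\|_\infty\le1/C$. Also $Y\subseteq Y_\infty$. Hence $\operatorname{cone}Y=Y_\infty$, and this subspace is closed because $Y$ is closed. Q.E.D.

## 5. Two series tests

The first test asks for slack only in the velocity. The slack may be along any trajectory, and it may tend to zero.

**Theorem 4**

*Let $x$ be optimal in $(P)$, let $\beta$ be weights, and let $r_1\ge r_2\ge\cdots>0$. Suppose that $R>0$ and a sequence $\bar x$ satisfy, for all $t\ge1$, $|\bar x_t-x_t|\le R$ and*

$$L_t(\bar x_{t-1},\Delta\bar x_t+v)\le L_t(x_{t-1},\Delta x_t)+\beta_t\quad\text{whenever }|v|\le r_t. \tag{10}$$

*Define $\Theta_t$ by (2). If $\sum_t\beta_t\Theta_t<\infty$, then $x$ has supporting prices with $\|p\|_1\le\sum_t\beta_t\Theta_t$.*

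*For every such choice of $R,r,\beta$ with $r_1\le R$, there is a scalar problem satisfying these inequalities whose only supporting prices have norm $\sum_t\beta_t\Theta_t$, whether or not this sum is finite.*

*Proof*

Assume the sum is finite. Put $e_t=\bar x_t-x_t$. For large $\rho$, the set $K_t$ in (7) contains $(e_{t-1},e_t+v)$ whenever $|v|\le r_t$. Since $r_t$ is non-increasing, $\Theta_t$ is non-decreasing. Its definition gives

$$r_t\Theta_t=1+R(\Theta_{t+1}-\Theta_t).$$

Let $\|y\|_\infty\le1$, with $y_t=0$ for $t>T$. Set

$$\theta_t=\Theta_{\min(t,T+1)},\qquad v_t=\frac{y_t+(\theta_{t+1}-\theta_t)e_t}{\theta_t},\qquad w_t=\theta_t(e_{t-1},e_t+v_t).$$

Then $|v_t|\le r_t$, so $w_t\in\theta_tK_t$. Also $Jw=y$. Therefore $\kappa\le\sum_t\beta_t\Theta_t$, and Theorem 1 applies.

For the last assertion, take the fishery of § 2 with $\bar x_t=R$. If $|v|\le r_t\le R$, the transition from $R$ to $R+v$ is feasible and costs at most $R(\lambda_tP_t-P_{t-1})=\beta_t$. Now use (2). Q.E.D.

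*Remark 3*

If $r_t=\epsilon$ for all $t$, then $\Theta_t=1/\epsilon$. The existence statement in Flåm's theorem is contained in this case, with $\bar x=x$.

The second test allows linear equations among the constraints, so the sets $K_t$ need have no interior. Let $M$ be a subspace of $\mathbb R^n\times\mathbb R^n$. Choose a basis and write its elements as $(Eu,Gu)$.

We use the Smith normal form (Gantmacher 1959, Chapter VI):

$$\zeta G-E=H(\zeta)\Sigma(\zeta)Q(\zeta).$$

Here $H$ and $Q$ are real polynomial matrices with polynomial inverses. The only non-zero entries of $\Sigma$ are its first $N$ diagonal entries, the invariant polynomials $\psi_1,\dots,\psi_N$.

Let $k$ be the largest multiplicity of a root of modulus one in any $\psi_i$, with $k=0$ if there is no such root. Then $k\le n$. For dynamics $x_t=Ax_{t-1}+Bv_t$, this is the size of the largest Jordan block of the uncontrollable part with an eigenvalue of modulus one.

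Put $M_t=M$ for $t\ge2$ and $M_1=\{(a,b)\in M:a=0\}$. The latter expresses a fixed initial state.

**Theorem 5**

*Let $K$ be a technology with $K_t\subseteq M_t$ for all $t$. Suppose there are a $K$-path $\bar d$ and $\epsilon>0$ such that $\bar d_t+u\in K_t$ for all $t$ and all $u\in M_t$ with $|u|\le\epsilon$. Then*

$$\sum_tt^k\beta_t<\infty \tag{11}$$

*implies $\kappa(K,\beta)<\infty$. For non-increasing weights, the converse also holds.*

*Proof*

We may assume $M\ne\{0\}$. To a plan $z_t=(a_t,b_t)=(Eu_t,Gu_t)$ attach the formal series $U=\sum_{t\ge1}u_t\zeta^{t-1}$ and $V=QU$. Then

$$H\Sigma V=(\zeta G-E)U=-a_1+\sum_{t\ge1}(Jz)_t\zeta^t. \tag{12}$$

*Step 1: a plan of controlled growth.* Let $z$ be finite, with $z_t\in M_t$ and $\|Jz\|_\infty\le1$. By (12), the coefficients of the polynomials $\psi_iV_i$, $i\le N$, are bounded independently of $z$.

Expand $1/\psi_i=\sum_{j\in\mathbb Z}c_j\zeta^j$ in an annulus $1-\eta<|\zeta|<1$ free of roots. By partial fractions, roots off the unit circle contribute absolutely summable coefficients. Roots on the circle contribute $O((j+1)^{k-1})$, for $j\ge0$ only. Thus $\sum_{j\le t}|c_j|=O((t+1)^k)$. It follows that the coefficient of $\zeta^t$ in $V_i$, $i\le N$, is $O((t+1)^k)$, uniformly in $z$.

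Replace the other components of $V$ by zero and apply $Q^{-1}$. This leaves (12) unchanged. We obtain a finite plan $z'$ with

$$z'_t\in M_t,\qquad Jz'=Jz,\qquad |z'_t|\le C_1t^k,$$

where $C_1>0$ does not depend on $z$.

*Step 2: sufficiency.* Write $\bar d_t=(e_{t-1},e_t)$, where $e_0=0$. Define $X_0=\{0\}$ and

$$X_{j+1}=\{b:\ (a,b)\in M\text{ for some }a\in X_j\}.$$

These subspaces increase and are constant from $j=n$ on. Since $e_t\in X_t$, it can be reached from $0$ by $\min(t,n)$ transitions in $M$.

Place these transitions in the periods ending with $t$, and put zero elsewhere. This gives a plan $h^t$, with $h^t_s\in M_s$, whose only jump is $e_t$ in period $t$. The transitions can be chosen linearly in $e_t$ on each of $X_1,\dots,X_n$. As $e$ is bounded, we may thus assume $|h^t_s|\le C_2$ for all $s,t$.

Choose $\tau\ge1$ with $C_2((1+n/\tau)^k-1)\le\epsilon/2$. Suppose $z'$ vanishes after period $T$, and put

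$$\theta_t=\frac{2C_1}{\epsilon}\big(\min(t,T)+\tau\big)^k,\qquad h=\sum_t(\theta_{t+1}-\theta_t)h^t.$$

Then $|z'_t|\le\epsilon\theta_t/2$ and $|h_t|\le C_2(\theta_{t+n}-\theta_t)\le\epsilon\theta_t/2$. Hence

$$w_t=\theta_t\bar d_t+h_t-z'_t\in\theta_tK_t.$$

The jumps of $h$ cancel those of $(\theta_t\bar d_t)$, so $Jw=-Jz$. Therefore $\kappa\le(2C_1/\epsilon)\sum_t(t+\tau)^k\beta_t$, which is finite under (11).

*Step 3: necessity.* Let $\kappa$ be finite and $\beta$ non-increasing. We may assume $k\ge1$. Let $\mu$ be a root of some $\psi_i$ with $|\mu|=1$ and multiplicity $k$. For a bounded plan with $z_t\in M_t$, let $v_t$ be the coefficient of $\zeta^t$ in $V_i$, and set

$$\Gamma(z)=\sum_{t\ge0}\beta_{t+1}\mu^tv_t.$$

The coefficient $v_t$ involves only the $z_s$ with $t+1-\deg Q\le s\le t+1$. Since $\beta$ is non-increasing, we can write $\Gamma(z)=\sum_s\gamma_s(z_s)$, where the $\gamma_s$ are complex-valued linear functions with $|\gamma_s|\le C\beta_s$ on $K_s$. On a $K$-path, (12) gives $\psi_iV_i=0$, so $V_i=0$ and $\Gamma=0$.

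Here $S_t=M_t$ and $\bar d$ is inner. Apply Theorem 1 and part (b) of the Lemma to the real and imaginary parts of $\gamma_s/C$. By (3),

$$|\Gamma(z)|\le C'\|Jz\|_\infty \tag{13}$$

for finite plans with $z_t\in M_t$. After doubling $C'$, this also holds for complex linear combinations of such plans.

Let $\chi(s)=s^k(1-s)^k$ on $[0,1]$ and $\chi=0$ elsewhere. Put $\omega_T(t)=T^k\chi(t/T)$. Take

$$V_i=\sum_{t=0}^T\mu^{-t}\omega_T(t)\zeta^t,$$

let the other components of $V$ vanish, and let $z$ correspond to $U=Q^{-1}V$. This plan is finite, and $z_1=0$ because $V(0)=0$.

In modulus, the coefficients of $(\zeta-\mu)^kV_i$ are the $k$th differences of $\omega_T$. These are bounded independently of $T$, since $\chi^{(k-1)}$ is Lipschitz. By (12), $\|Jz\|_\infty$ is bounded independently of $T$ as well. Now (13) gives

$$\sum_{t=0}^T\beta_{t+1}t^k(1-t/T)^k\le C''.$$

Letting $T\to\infty$ proves (11). Q.E.D.

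*Remark 4*

If $k\ge1$, the weights $t^{-2}$ violate (11). By Theorem 3, the Attouch–Brézis condition then fails for every technology covered by Theorem 5. Nevertheless $\kappa$ is finite for all geometric weights.

## 6. Interpretation of results

A jump is a discrepancy between the stock that one period leaves and the stock that the next period uses. Condition (4) says that any finite pattern of discrepancies the technology can create can also be offset, at a weighted cost proportional to the largest one. The correction may be spread over the whole future. By (8), the best constant of proportionality is the total price mass that the least favourable objective requires.

For shrinking margins, take $r_t=\nu R/t$ with $\nu>0$, and $\beta_t=C\delta^t$ with $0<\delta<1$. For fixed $t$, the products in (2) are of order $s^{-\nu}$. If $\nu>1$, the series telescopes to $\Theta_t=t/((\nu-1)R)$, and Theorem 4 gives summable prices. If $\nu\le1$, the series diverges, and the fishery of § 2 has no summable prices, however small $\delta$ is.

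For stationary discounted models, Theorem 5 reduces the question to two relative interior conditions in finite dimensions. No free disposal, controllability or compactness is needed.

**Corollary**

*Let $f$ be proper, lower semicontinuous and convex on $\mathbb R^{2n}$, and let $0<\delta<1$. Consider minimizing $\sum_t\delta^tf(x_{t-1},x_t)$ over bounded sequences with $x_0=\xi$, this constraint being included in $L_1$. Let $\Xi$ be the set of initial states of bounded sequences along which $f$ is bounded. If $\xi\in\operatorname{ri}\Xi$ and $(s,s)\in\operatorname{ri}\operatorname{dom}f$ for some $s$, then every optimal trajectory has summable supporting prices.*

*Proof*

The function $f$ is bounded below on bounded sets. The set $\Xi$ is convex and contains $s$. Hence $\xi=(1-\eta)x'_0+\eta s$ for some $0<\eta<1$ and some bounded $x'$ along which $f$ is bounded. Put $\bar x_t=(1-\eta)x'_t+\eta s$.

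Let $M$ be the subspace parallel to the affine hull of $\operatorname{dom}f$. Since $f$ is bounded on a relative neighbourhood of $(s,s)$, convexity gives $\epsilon>0$ and $C$ such that

$$f\big((\bar x_{t-1},\bar x_t)+u\big)\le C\qquad(t\ge1,\ u\in M,\ |u|\le\epsilon).$$

Let $x$ be optimal. Take $\beta_t=C'\delta^t$, with $C'$ and $\rho$ large. Then (7) satisfies the hypothesis of Theorem 5, with $\bar d_t=(\bar x_{t-1}-x_{t-1},\bar x_t-x_t)$. Condition (11) holds, so Theorem 1 applies. Q.E.D.

## 7. Conclusions

For uniformly bounded convex constraints and given summable cost bounds, $\kappa<\infty$ is the exact qualification for summable supporting prices. Necessity refers to the whole class of costs, in the spirit of Gould and Tolle (1971). A particular cost may have summable prices although $\kappa=\infty$.

The model and the inclusion (1) come from Flåm (1983). The finite horizon theory is due to Rockafellar and Wets (1983); see Álvarez, Deride and Hermosilla (2026) for recent stochastic work under strict feasibility. Weitzman (1973) and McKenzie (1986) construct supporting prices from value functions, which does not by itself make them summable.

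The closest results on summability are those of Dechert (1982) and Le Van and Saglam (2004), which rest on a Slater condition uniform in time. Blot and Hayek (2008) and Blot and Ngo (2015) obtain summable adjoint sequences in non-convex control problems, under hypotheses that make the linearized dynamics surjective in a sequence space. These papers also cover problems outside the convex, time-separable class treated here. Within that class, Theorem 3 identifies the exact reach of the Attouch–Brézis condition, and Theorem 5 shows that ours reaches further. To our knowledge, the characterization in Theorem 2, formula (8) and the two series tests are new.

Several tools are classical. The passage from (6) to prices is the bounded steepness argument of Gale (1967). The square root cost is the familiar example of an empty subdifferential. Step 2 of Theorem 2 adapts the gliding hump proof of the uniform boundedness principle.
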